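# A probabilistic comparison of Gomory cuts and efficiently computable cuts for multi-row mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Gomory cut of the most fractional row with arbitrary valid cuts for a mixed-integer program with $m$ rows, $m$ free integer variables and $k$ nonnegative continuous variables. The fractional point and the ray directions are uniformly random, and $k$ lies between a large constant times $m$ and a polynomial in $m$. Much stronger cuts exist with high probability: the right-hand side of the Gomory cut can be multiplied by order $m^{3/2}/k$, and the volume cut off can be multiplied by order $\sqrt{m/\ln(k/m)}$ per variable. Assuming that Learning With Errors is hard, we prove that such cuts cannot be found. Consider any polynomial-time algorithm that reads the data to polynomial precision and never returns an invalid cut. It has negligible probability of dominating the Gomory cut by any amount, or of improving its volume by more than a factor $m^\epsilon$ per variable, for any fixed $\epsilon>0$.

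## 1 Introduction

We study the strength of cutting planes for a mixed-integer program (MIP) with $m$ rows and $m$ integer variables,

$$x=f+\sum_{j=1}^k r^jy_j,\qquad x\in\mathbb Z^m,\ y_j\ge 0, \tag{1}$$

where $f\in(0,1)^m$ and the rays $r^j$ lie in $\mathbb R^m$. This system is what remains of $m$ rows of a simplex tableau after dropping the bounds on the basic variables and the integrality of the nonbasic ones (Andersen et al. [1]). A *cut* is an inequality $\sum_j a_jy_j\ge1$ with $a\ge0$. It is *valid* if every solution of (1) satisfies it. Any convex set whose interior contains $f$ and no integer point gives a valid cut (Balas [2]). The split $0\le x_i\le1$ gives the Gomory cut of row $i$,

$$G_i:\quad \sum_{j=1}^k\psi_{ij}y_j\ge1,\qquad \psi_{ij}=\max\Big\{\frac{r_i^j}{1-f_i},\frac{-r_i^j}{f_i}\Big\}. \tag{2}$$

This cut ignores every other row, and in the worst case two-row cuts are already arbitrarily stronger than all split cuts together (Basu et al. [4]). Yet computational work, including experiments with up to fifteen rows [18], has not displaced the Gomory cut. He, Ahmed and Nemhauser [16] proposed to study this discrepancy on random instances, using coefficient dominance and volume cut off as the criteria. For $m=2$ they found that a Gomory cut tends to beat a type 1 triangle cut. Also for two rows, Del Pia et al. [11] showed that a flat type 2 triangle is unlikely to add much to the split closure, and Basu, Cornuéjols and Molinaro [6] showed that the split closure of a random instance is strong for an average objective. Basu et al. [5] proved that the Gomory mixed-integer cut maximizes volume in the infinite group model, where the nonbasic variables are integer and every possible column is present. On the complexity side, separating split cuts is NP-hard [9]. Del Pia [10] recently proved that integer programming over polytopes of Chvátal rank one is as hard as lattice problems, and obtained a related result on finding Chvátal–Gomory refutations. These hardness results concern specially constructed instances.

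We ask the question behind [16] in its general form: on a random instance, can *any* method use the other rows to improve on a Gomory cut? We keep the distribution and both criteria of [16]. We let $m$ grow, with $k$ at least a large constant times $m$ and at most polynomial in $m$. The hardness statements assume that Regev's Learning With Errors (LWE) problem [21] is hard for non-uniform algorithms. They apply to every polynomial-time algorithm that reads the data to polynomial precision and returns only valid cuts. Let $G^*$ be the Gomory cut of the most fractional row. The following hold with probability tending to one.

- **Cut coefficients (Theorem 5).** The right-hand side of $G^*$ can be replaced by a number of order $m^{3/2}/k$. So $G^*$ is dominated until $k$ reaches order $m^{3/2}$, and this threshold is sharp up to a constant. Under the LWE assumption, however, the algorithm returns no cut that dominates $G^*$, however slightly.
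- **Volume (Theorem 6).** Some valid cut improves on the volume cut off by $G^*$ by a factor of order $\sqrt{m/\ln(k/m)}$ per variable. Under the LWE assumption the algorithm achieves a factor of at most $m^\epsilon$ per variable, for any fixed $\epsilon>0$. Under the subexponential LWE assumption the factor is at most polylogarithmic. It cannot be bounded by one constant for all algorithms (Theorem 7).

In this model, then, the obstacle to improving on the Gomory cut is computational. The results are asymptotic, and they make no claim about structured instances or integer nonbasic variables.

The hardness proofs construct instances that cannot be told apart from random ones, but on which the better cuts are invalid. This strategy is known as quiet planting (see, e.g., [3]). We borrow three tools from cryptography: replacing a uniform matrix by a noisy matrix of low rank [14, 19], lifting uniform residues to Gaussian variables as in work on continuous LWE [8, 15], and expanding in base $q$ (compare [7]). Sparse-secret continuous LWE [15] already hides one short solution in a Gaussian system. One solution does not suffice for the volume criterion, because the algorithm chooses its coefficients after seeing the instance. We hide a small finite group, which supplies a violating solution for each such choice. For dominance, we hide solutions that lie exactly on the Gomory cut.

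## 2 Setup

This section describes the random instances, the two criteria, the algorithms considered and the hardness assumption.

**The input model:** As in [16], $f$ is uniform on $(0,1)^m$, the ray directions are uniform on the unit sphere, and all are independent. Rescaling a ray affects neither criterion, so we take the rays to be standard Gaussian vectors and write $R=(r^1,\dots,r^k)$. Throughout,

$$Km\le k\le m^\kappa,$$

where $K$ is an absolute constant fixed in Section 3, $\kappa>1$ is an arbitrary constant, and $m$ is sufficiently large. We put

$$\varphi_i=\min\{f_i,1-f_i\},\qquad D=\operatorname{dist}(f,\mathbb Z^m)=\Big(\sum_i\varphi_i^2\Big)^{1/2}.$$

Norms are Euclidean. The symbols $c$ and $K_1$ denote positive absolute constants that may change between statements. Constants in $O(\cdot)$ may depend on $\kappa$. A function of $m$ is *negligible* if it decays faster than every inverse polynomial. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

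**Definition 1.** *A cut with coefficients $a$ **dominates** a cut with coefficients $b$ if $a\le b$ and $a\ne b$. A cut is **undominated** if no valid cut dominates it.*

For a cut $C$ with coefficients $a$, let $\mu(C)=(\prod_ja_j)^{1/k}$. The volume $\operatorname{vol}(C)$ that $C$ removes from the linear relaxation of (1) equals $\mu(C)^{-k}$ times a factor common to all cuts [16, Lemma 2].

**Definition 2.** *The **gain** of $C$ over $C'$ is*

$$\operatorname{gain}(C,C')=\Big(\frac{\operatorname{vol}(C)}{\operatorname{vol}(C')}\Big)^{1/k}=\frac{\mu(C')}{\mu(C)}.$$

**The algorithms:** An algorithm is *efficient* if it runs in time polynomial in $m$. It may use random bits and polynomially many bits of advice depending on $m$. It receives $f$ and $R$ truncated to $p$ binary places, where $p\ge m$ is a polynomial in $m$ of its own choosing.

**Definition 3.** *A **generator** is an algorithm that, on every instance, either gives up or returns a rational cut valid for (1). A **dominance test** for row $i$ is an algorithm that, on every instance, either gives up or correctly reports that some valid cut dominates $G_i$.*

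Correctness refers to the untruncated instance. The volume criterion needs such a convention: for exact rational data, a split parallel to a ray has a zero coefficient and cuts off infinite volume. The dominance criterion does not need it (Remark 1).

**The hardness assumption:** Let $\ell=\ell(m)$ be an integer with $\ln m\le\ell\le\sqrt m$, and let $q$ be a prime. Choose $A\in\mathbb Z_q^{m\times\ell}$, $z\in\mathbb Z_q^\ell$ and $b\in\mathbb Z_q^m$ uniformly and independently. An *error vector* $e\in\mathbb Z^m$ has independent entries, each obtained by rounding a centered normal variable of variance $\ell$ to the nearest integer.

**Definition 4.** *The dimension $\ell(m)$ is **hard** if, for every polynomially bounded prime $q(m)\ge m$, every efficient algorithm accepts $(A,Az+e\bmod q)$ and $(A,b)$ with probabilities that differ negligibly.*

The *LWE assumption* says that $\lceil m^\eta\rceil$ is hard for every fixed $\eta\in(0,1/2)$. Regev [21, Theorem 1.1 and Section 4] showed that solving this problem in polynomial time gives a polynomial-time quantum algorithm that approximates the length of a shortest vector, in an arbitrary lattice, within a polynomial factor. By the *subexponential LWE assumption* we mean that $\lceil(\ln m)^B\rceil$ is hard for some constant $B$. This follows from the usual hypothesis that, for some $\eta>0$, the problem remains hard when the time, modulus and inverse advantage may be as large as $2^{\ell^\eta}$.

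## 3 Conditional Probabilities with respect to $f$

In this section $f$ is an arbitrary fixed point and only the rays are random. All probability bounds are uniform in $f$, $k$ and the row $i$. For bounds involving algorithms, this is because a near-worst choice of these parameters for each $m$, with the required digits of $f$, can be supplied as advice.

Call a family of vectors $v^j\in\mathbb R^d$ *spanning* if every $x\in\mathbb R^d$ can be written as $\sum_jy_jv^j$ with $y\ge0$ and $\sum_jy_j\le2\|x\|$. We will use random vectors $v$ that satisfy

$$\Pr[\langle w,v\rangle\ge 1/2]\ge0.3\quad\text{for every unit vector }w. \tag{3}$$

A standard Gaussian vector does so, since the probability is then $0.308\ldots$

**Lemma 1.** *There is an absolute integer $K_0$ with the following property. Let $v^1,\dots,v^n$ be i.i.d. vectors in $\mathbb R^d$ satisfying (3), where $d\le m$ and $n\ge K_0m$. With probability at least $1-e^{-m}$, every subfamily of at least $3n/4$ of them is spanning.*

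*Proof.* By the Vapnik–Chervonenkis inequality [12, Chapters 12 and 13], the empirical frequency of every closed halfspace is within $0.04$ of its probability, except with probability at most

$$8\Big(\frac{en}{d+1}\Big)^{d+1}e^{-n/20000}.$$

This is at most $e^{-m}$ if $K_0$ is large. Outside that event, each halfspace $\{v:\langle w,v\rangle\ge1/2\}$ contains more than $n/4$ of the vectors, and so meets the subfamily. The convex hull of the subfamily therefore contains the ball of radius $1/2$ about the origin. □

We fix $K=10K_0$.

### 3.1 Planted instances

Let $\sigma=\lceil\ln m\rceil$. A *lift* of $u\in[0,1)^m$ is a random vector $r$ with independent coordinates, where $r_i$ takes each value $x\in(u_i+\mathbb Z)/\sigma$ with probability proportional to $e^{-x^2/2}$. Thus $\sigma r\equiv u\pmod{\mathbb Z^m}$.

**Lemma 2.** *(a) The lift of a uniformly random $u$ is within negligible total variation distance of a standard Gaussian vector. (b) For every fixed $u$, the lift satisfies (3).*

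*Proof.* See Appendix A. □

Let $q$ be a prime between $k^{25}$ and $2k^{25}$, so that $\ln q=O(\ln m)$. Let $I=\{1,\dots,k\}\times\{0,\dots,k-1\}$. Given digit vectors $b^{j,h}\in\{0,\dots,q-1\}^m$ for $(j,h)\in I$, we form rays by setting

$$u^j=\sum_{h=0}^{k-1}\frac{b^{j,h}}{q^{h+1}}+\frac{\xi^j}{q^k},\qquad r^j=\text{a lift of }u^j, \tag{4}$$

where $\xi^j$ is uniform on $[0,1)^m$.

A *planted instance* uses the following digits. Choose $A\in\mathbb Z_q^{m\times\ell}$ uniformly, and append the column $\lfloor qf\rfloor$ to obtain $\hat A$. For each $(j,h)\in I$, choose a uniform $z^{j,h}\in\mathbb Z_q^{\ell+1}$ and an error vector $e^{j,h}$, and put

$$b^{j,h}=\hat Az^{j,h}+e^{j,h}\bmod q. \tag{5}$$

All these random choices are independent. Given $A$, the planted rays are i.i.d., and they satisfy (3) by Lemma 2(b).

**Lemma 3.** *If $\ell$ is hard, then every efficient algorithm accepts a planted instance and a Gaussian instance with probabilities that differ negligibly.*

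*Proof.* Consider $k^2$ vectors of the form $Az+e$, with a common $A$ and independent pairs $(z,e)$. They are indistinguishable from independent uniform vectors. To see this, replace them by uniform vectors one at a time. Distinguishing two consecutive stages would contradict Definition 4, because all the other vectors can be sampled from $A$.

Now add to each vector an independent uniform multiple of $\lfloor qf\rfloor$. The first family becomes (5), and the second remains uniform. Then apply (4), whose truncated output can be sampled efficiently with negligible statistical error. The first family gives a planted instance. The second gives independent uniform $u^j$, and hence, by Lemma 2(a), an instance negligibly far from a Gaussian one. □

Let $z^*=(0,\dots,0,-1)\in\mathbb Z_q^{\ell+1}$. Every short representation of $z^*$ in this group gives an almost feasible point of (1).

**Lemma 4.** *W.o.p. a planted instance has the following property. If nonnegative integers $\nu_{j,h}$ satisfy $\sum\nu_{j,h}\le k$ and $\sum\nu_{j,h}z^{j,h}=z^*$, then the vector $y$ with $y_j=\sigma\sum_h\nu_{j,h}q^h$ satisfies*

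$$\operatorname{dist}(f+Ry,\mathbb Z^m)\le k^{-22}.$$

*Proof.* W.o.p. all entries of all error vectors have absolute value at most $m-1$. By (4),

$$\sigma q^hr^j\equiv q^hu^j\equiv b^{j,h}/q+\rho^{j,h}\pmod{\mathbb Z^m}$$

for some $\rho^{j,h}\in[0,1/q)^m$. Since $\hat Az^*=-\lfloor qf\rfloor$, equation (5) gives

$$f+Ry\equiv\Big(f-\frac{\lfloor qf\rfloor}{q}\Big)+\sum_{j,h}\nu_{j,h}\Big(\frac{e^{j,h}}q+\rho^{j,h}\Big)\pmod{\mathbb Z^m}.$$

The right-hand side has norm at most $\sqrt m(1+km)/q\le k^{-22}$. □

### 3.2 Cut coefficient comparison

Fix a row $i$ and write $g_j=r_i^j$. A bar denotes deletion of row $i$. Let $J^+=\{j:g_j>0\}$ and $J^-=\{j:g_j<0\}$. We start with a deterministic condition under which $G_i$ cannot be improved.

**Lemma 5.** *Suppose that no $g_j$ is zero, and that for each $J\in\{J^+,J^-\}$:*

1. *the family $(\bar r^j)_{j\in J}$ is spanning;*
2. *some $y\ge0$ supported on $J$ satisfies $\bar f+\bar Ry\in\mathbb Z^{m-1}$ and $\sum_j|g_j|y_j<\varphi_i$.*

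*Then $G_i$ is undominated.*

*Proof.* Take $J=J^+$. By condition 1, the vector $-\sum_{j\in J}\bar r^j$ is a nonnegative combination of the family. Hence there is a vector $w$ that is positive on $J$, zero elsewhere, and has $\bar Rw=0$. By condition 2, there is $t>0$ such that $y^*=y+tw$ satisfies $\sum_jg_jy_j^*=1-f_i$.

Then $y^*$ is feasible for (1), is positive exactly on $J$, and satisfies $G_i$ with equality. If a valid cut has $a_j\le\psi_{ij}$ for all $j$, the inequality $\sum_ja_jy_j^*\ge1=\sum_j\psi_{ij}y_j^*$ forces $a_j=\psi_{ij}$ on $J^+$. The same argument with $x_i=0$ in place of $x_i=1$ applies to $J^-$. □

To meet condition 2 we use rays that are nearly parallel to the split. If $n\le k/10$, then $\Pr[0<g_j\le10n/k]\ge2n/k$. By the Chernoff bound, with probability at least $1-2e^{-n/4}$ there are sets

$$T^\pm\subseteq J^\pm\quad\text{with}\quad|T^\pm|=n\quad\text{and}\quad|g_j|\le10n/k\ \text{ for }j\in T^\pm. \tag{6}$$

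We always choose these sets as functions of row $i$ alone.

To prove that a cut is valid we use the next lemma. Let $\gamma(x)=\Pr[|g|\le x]$, where $g$ is standard normal.

**Lemma 6.** *Let $f\in\mathbb R^d$ be at distance $D>0$ from $\mathbb Z^d$, and let $r^1,\dots,r^k$ be independent standard Gaussian vectors in $\mathbb R^d$, with $k\ge d$. Let $w_1,\dots,w_k,\lambda,L$ be positive numbers. Consider the event that $\|r^j\|\le2\sqrt d$ for all $j$, and that $f+Ry\in\mathbb Z^d$ for some $y\ge0$ with $\sum_jw_jy_j\le\lambda$. Its probability is at most*

$$\Big(\frac{14\lambda L}{D}\Big)^d\prod_{j=1}^k\frac1{\gamma(Lw_j)}.$$

*Proof.* See Appendix B. □

For $d\in\{m-1,m\}$ the bound on the norms holds w.o.p. We can now determine when a better cut exists.

**Theorem 1.** *(a) W.o.p. every solution of (1) satisfies $\sum_j\psi_{ij}y_j\ge c\,mD/k$.*

*(b) If $\varphi_i\ge K_1mD/k$, then w.o.p. $G_i$ is undominated.*

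*Proof.* (a) Put $\lambda=cmD/k$ with $c\le1$. We may assume $\lambda>1$. Then $D>1$, so $\operatorname{dist}(\bar f,\mathbb Z^{m-1})\ge D/2$. Condition on row $i$, and apply Lemma 6 to the other rows with $w_j=|g_j|\le\psi_{ij}$ and $L=k/m$. A probability is at most its square root, so the unconditional probability of the event in Lemma 6 is at most

$$(28c)^{(m-1)/2}\Big(\mathrm E\big[\gamma(L|g|)^{-1/2}\big]\Big)^k.$$

The density of $|g|$ is at most 1. The expectation is therefore at most $1+\beta/L$, where $\beta=\int_0^\infty(\gamma(x)^{-1/2}-1)\,dx<\infty$. The resulting bound $(28c)^{(m-1)/2}e^{\beta m}$ is negligible when $c$ is small.

(b) Use (6) with $n=K_0m$. By Lemma 1, w.o.p. both families $(\bar r^j)_{j\in T^\pm}$ are spanning. Each of them moves $\bar f$ to a nearest integer point using some $y\ge0$ with $\sum_jy_j\le2D$. For this $y$ we have $\sum_j|g_j|y_j\le20K_0mD/k$. Lemma 5 applies if $K_1>20K_0$. □

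When $D$ has order $\sqrt m$ and $k$ has order $m$, every Gomory cut can thus be strengthened by a factor of order $\sqrt m$. Unless the row is almost integral, no part of this improvement can be detected efficiently.

**Theorem 2.** *Suppose that $\ell$ is hard and $\varphi_i\ge\ell^2(\ln m)^4/k$. Then:*

*(a) every efficient dominance test for row $i$ gives up w.o.p.;*

*(b) every efficient generator returns a cut dominating $G_i$ with only negligible probability.*

*Proof.* (a) Take a planted instance and overwrite row $i$ of $R$ with fresh standard normal entries $g_j$. We claim that w.o.p. $G_i$ is undominated in the resulting instance.

W.o.p. $|J^\pm|\ge k/3\ge K_0m$ and $0<|g_j|\le m$ for all $j$. Given $A$ and the new row, the vectors $\bar r^j$ are i.i.d. and satisfy (3). By Lemma 1, condition 1 of Lemma 5 holds w.o.p.

For condition 2, let $n=\lceil2(\ell+1)\log_2q\rceil$. Then $(\ln m)^2\le n\le k/10$, so the sets in (6) exist w.o.p. They are independent of the vectors $z^{j,h}$. Consider the sums $\sum_{j\in S}z^{j,0}$ over the nonempty subsets $S\subseteq T^+$. They are uniform and pairwise independent, because two distinct nonzero 0–1 vectors are linearly independent over $\mathbb Z_q$. By Chebyshev's inequality, one of these sums equals $z^*$, except with probability at most

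$$\frac{q^{\ell+1}}{2^n-1}\le2q^{-\ell-1},$$

which is negligible.

For such a set $S$, let $y_j=\sigma$ on $S$ and $y_j=0$ elsewhere. By Lemma 4, $\bar f+\bar Ry$ is within $k^{-22}$ of $\mathbb Z^{m-1}$. By condition 1, there is $y'\ge0$ supported on $J^+$ with $\sum_jy'_j\le2k^{-22}$ and $\bar f+\bar R(y+y')\in\mathbb Z^{m-1}$. Moreover,

$$\sum_j|g_j|(y_j+y'_j)\le\frac{10\sigma n^2}{k}+2mk^{-22}=O\Big(\frac{\ell^2(\ln m)^3}{k}\Big),$$

which is less than $\varphi_i$. The argument for $J^-$ is identical, and Lemma 5 proves the claim.

Now consider the efficient algorithm that overwrites row $i$ and then runs the test. On a planted instance it gives up w.o.p., because the test is never wrong. By Lemma 3 it also gives up w.o.p. on a Gaussian instance. Overwriting does not change the distribution of a Gaussian instance, so (a) follows.

(b) Suppose that the generator reads $p$ binary places. Define a test that runs the generator and, by reading further places, computes each $\psi_{ij}$ to within $2^{-3p}$. It reports dominance if a cut $a$ is returned and each computed value is at least $a_j+2^{-2p}$. This is an efficient dominance test.

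If $a$ dominates $G_i$ but the test gives up, then $|\psi_{ij}-a_j|\le2^{1-2p}$ for some $j$. Condition on the generator's input and random bits, which fixes $a$. W.o.p. all $|g_j|\le m$, and each $g_j$ then has conditional density at most $2^{p+1}$. As a function of $g_j$, the coefficient $\psi_{ij}$ has two linear pieces, both with slope at least 1 in absolute value. So the conditional probability of this event is $O(k2^{-p})$. Together with (a), this proves (b). □

**Remark 1.** Theorem 2 also holds if the truncated rational data are regarded as the instance, and correctness is required only for them. In the proof of (a), truncation w.o.p. preserves the signs of the $g_j$. It changes the spanning constant from 2 to at most 3, and it changes the other estimates by $2^{-m}$ times a polynomial. The proof of Lemma 5 is unaffected by the value of the spanning constant. Part (b) then follows from (a) by exact comparison.

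### 3.3 Volume comparison

We first record the size of a Gomory cut. We have $|g_j|\le\psi_{ij}\le|g_j|/\varphi_i$. Also $\mathrm E|g|<0.8$ and $\mathrm E|g|^{-1/2}<1.73$. Markov's inequality, applied to $\prod_j|g_j|$ and to $\prod_j|g_j|^{-1/2}$, shows that w.o.p.

$$1/4\le\mu(G_i)\le1/\varphi_i. \tag{7}$$

**Theorem 3.** *Let $\lambda=cD/\sqrt{\ln(k/m)}$. W.o.p. the inequality $\sum_jy_j\ge\lambda$ is valid, and its gain over every $G_i$ is at least $\lambda/4$.*

*Proof.* Apply Lemma 6 with $w_j=1$ and $L=\sqrt{2\ln(k/m)}$. Since $\gamma(L)\ge1-e^{-L^2/2}=1-m/k$, the bound is at most $(20c)^me^{2m}$. This is negligible for small $c$. The gain follows from (7). □

The upper bound for efficient generators needs two lemmas. The first says that a cut of large volume cannot have many huge coefficients.

**Lemma 7.** *W.o.p. a Gaussian instance has the following property. Every valid cut $C$ with $\mu(C)\le1$ has at least $3k/4$ coefficients that are at most $m^{16}$.*

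*Proof.* See Appendix C. □

The second concerns the hidden group. Call $H\subseteq I$ a *staircase* if $(j,h)\in H$ implies $(j,h')\in H$ for $0\le h'<h$. The lemma must hold for all staircases simultaneously, since the one we use will depend on the generator's output.

**Lemma 8.** *Let $n=\lceil k/\ln q\rceil$. There is an integer $s=O(\ell(\ln m)^5)$ such that w.o.p. the following holds. For every staircase $H$ with $|H|\ge n$, the element $z^*$ is a sum of at most $s$ vectors $z^{j,h}$ with $(j,h)\in H$, repetitions allowed.*

*Proof.* It suffices to treat $|H|=n$. A staircase is determined by its $k$ column heights, so the number of such staircases is at most

$$\binom{n+k}{n}\le\big(e(1+k/n)\big)^n\le(6\ln q)^n.$$

Put $\delta=(100\ln q)^{-2}$ and $s=\lceil(\ell+1)\delta^{-2}\ln q\rceil$.

Fix $H$ and a nonzero $\chi\in\mathbb Z_q^{\ell+1}$. The phases $\alpha_{j,h}=\langle\chi,z^{j,h}\rangle/q$ are independent and uniform on the multiples of $1/q$ modulo 1. Each is within $\delta$ of an integer with probability at most $2\delta+1/q\le3\delta$. The probability that this happens for at least half of $H$ is at most $2^n(3\delta)^{n/2}$. Summing over $H$ and $\chi$ gives at most $q^{\ell+1}4^{-n}$, which is negligible because $\ell\le\sqrt m$. Assume from now on that it happens for no $H$ and no $\chi$.

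Fix $H$. Consider the random walk on $\mathbb Z_q^{\ell+1}$ that starts at 0. Each step is 0 with probability $1/2$, and otherwise is $z^{j,h}$ for a uniform $(j,h)\in H$. At any $\chi\ne0$, the Fourier coefficient of a step has modulus at most

$$\frac1n\sum_{(j,h)\in H}|\cos\pi\alpha_{j,h}|\le\frac{1+\cos\pi\delta}{2}\le1-\delta^2.$$

By Fourier inversion, the walk is at $z^*$ after $s$ steps with probability at least

$$q^{-\ell-1}\Big(1-(q^{\ell+1}-1)e^{-s\delta^2}\Big)>0.$$

Any sequence of steps that ends at $z^*$ gives the required sum. □

**Theorem 4.** *Suppose that $\ell$ is hard. For every efficient generator, w.o.p. the cut $C$ that it returns, if any, satisfies*

$$\mu(C)\ge\frac1{\ell(\ln m)^7}\qquad\text{and}\qquad\operatorname{gain}(C,G_i)\le\frac{\ell(\ln m)^7}{\varphi_i}\quad\text{for all }i.$$

*Proof.* By (7), it suffices to prove the first inequality. Let $t=\lfloor\ell(\ln m)^7\rfloor$. Call a cut *strong* if $\prod_ja_j\le t^{-k}$ and at least $3k/4$ of its coefficients are at most $m^{16}$. This property can be checked efficiently. We claim that w.o.p. a planted instance has no valid strong cut.

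W.o.p. the conclusions of Lemmas 4 and 8 hold and, by Lemma 1, every family of at least $3k/4$ rays is spanning. Let $a$ be any strong cut. With $n$ and $s$ from Lemma 8, put

$$\tau=\frac1{2\sigma s},\qquad H=\{(j,h)\in I:a_jq^h\le\tau\}.$$

The set $H$ is a staircase. Let $h_j$ be the number of its elements in column $j$.

Suppose that $|H|<n$. Then $h_j<k$, and hence $a_jq^{h_j}>\tau$, for every $j$. Multiplying these inequalities gives

$$\prod_ja_j>\tau^kq^{-(n-1)}\ge(\tau/e)^k>t^{-k},$$

where the last step uses $\sigma s=O(\ell(\ln m)^6)$. This is impossible for a strong cut. Therefore $|H|\ge n$.

By Lemma 8, there are multiplicities $\nu_{j,h}$ supported on $H$, with sum at most $s\le k$, that represent $z^*$. The vector $y$ of Lemma 4 satisfies $\operatorname{dist}(f+Ry,\mathbb Z^m)\le k^{-22}$ and

$$\sum_ja_jy_j=\sigma\sum_{(j,h)\in H}\nu_{j,h}a_jq^h\le\sigma s\tau=\frac12.$$

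The rays with $a_j\le m^{16}$ are spanning. So there is $y'\ge0$ supported on them with $f+R(y+y')\in\mathbb Z^m$ and

$$\sum_ja_jy'_j\le2m^{16}k^{-22}<\frac12.$$

The feasible point $y+y'$ violates the cut, which proves the claim.

A generator returns only valid cuts, so on a planted instance it returns a strong cut with negligible probability. By Lemma 3 the same is true on a Gaussian instance. There, by Lemma 7, w.o.p. every valid cut with $\mu(C)\le1/t$ is strong. Hence w.o.p. a returned cut has $\mu(C)>1/t$. □

## 4 Total Probabilities

We now let $f$ be uniform on $(0,1)^m$, still with $Km\le k\le m^\kappa$. Let $G^*$ be the Gomory cut of a row that maximizes $\varphi_i$. Since $\mathrm E[\varphi_i^2]=1/12$, Hoeffding's inequality and independence show that w.o.p.

$$\sqrt m/4\le D\le\sqrt m/2\qquad\text{and}\qquad\max_i\varphi_i\ge1/4. \tag{8}$$

The bounds of Section 3 are uniform in $f$, so they can be integrated over $f$.

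### 4.1 Cut coefficient comparison

**Theorem 5.** *(a) W.o.p. every Gomory cut remains valid when its right-hand side is replaced by $cm^{3/2}/k$. In particular, all of them are dominated if $k<cm^{3/2}$. If $k\ge K_1m^{3/2}$, then w.o.p. $G^*$ is undominated.*

*(b) Make the LWE assumption, and fix $\epsilon\in(0,1)$ and an efficient generator. W.o.p. the generator returns no cut that dominates a Gomory cut $G_i$ with $\varphi_i\ge m^\epsilon/k$. In particular, w.o.p. it returns no cut that dominates $G^*$.*

*Proof.* Part (a) follows from Theorem 1 and (8). For (b), apply Theorem 2 with $\ell=\lceil m^{\epsilon/3}\rceil$, and use (8) for the last sentence. In both parts, take a union bound over the $m$ rows. □

### 4.2 Volume comparison

**Theorem 6.** *(a) W.o.p. some valid cut has gain at least $c\sqrt{m/\ln(k/m)}$ over $G^*$.*

*(b) Make the LWE assumption, and fix $\epsilon\in(0,1)$ and an efficient generator. W.o.p. any cut that it returns has gain at most $m^\epsilon$ over $G^*$. Under the subexponential LWE assumption, the bound improves to $(\ln m)^{B+8}$.*

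*Proof.* Combine (8) with Theorem 3 for (a). For (b), combine it with Theorem 4, taking $\ell=\lceil m^{\epsilon/3}\rceil$ or $\ell=\lceil(\ln m)^B\rceil$. □

Nothing is assumed about how a generator derives its cut. It may perform many rounds of cutting, branch, or solve semidefinite programs, provided that its total running time is polynomial. This has consequences for families of cuts and for dual bounds.

**Corollary 1.** *Make the LWE assumption and fix $\epsilon\in(0,1)$.*

*(a) If an efficient algorithm always returns a list of valid cuts, then w.o.p. they together remove volume at most $m^{\epsilon k}\operatorname{vol}(G^*)$.*

*(b) W.o.p. the minimum of $\sum_jy_j$ over (1) is at least $c\sqrt{m/\ln(k/m)}$. If an efficient algorithm always returns a correct lower bound on this minimum, then w.o.p. its bound is at most $m^\epsilon$.*

*Proof.* For (a), apply Theorem 6(b) with $\epsilon/2$ to each position in the list. The position can be given as advice, so the failure probability is uniformly negligible. Take a union bound and add the polynomially many volumes. In (b), the first statement follows from Theorem 3 and (8). For the second, a lower bound $\lambda>0$ is a valid cut with all coefficients equal to $1/\lambda$, so Theorem 4 applies. □

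Theorem 5(b) excludes every improvement, whereas Theorem 6(b) allows a slowly growing factor. This difference is necessary, because any constant gain can be achieved in polynomial time. The proof uses Maurey's sampling argument [20].

**Theorem 7.** *For every integer $t$ with $1\le t\le c\sqrt{m/\ln k}$, there is a generator running in time $k^{O(t^2)}$ that w.o.p. returns a cut of gain at least $t$ over $G^*$.*

*Proof.* Put $\lambda=4t$ and $s=1600\lambda^2$. Let $N$ be the set of points

$$f+\frac\lambda s(v^1+\dots+v^s),\qquad v^1,\dots,v^s\in\{0,r^1,\dots,r^k\}.$$

The generator tries to verify that all $\|r^j\|\le2\sqrt m$, and that every point of $N$ is at distance more than $\sqrt m/20$ from $\mathbb Z^m$. If it succeeds, it returns $\sum_jy_j\ge\lambda$. Otherwise it gives up.

To check validity, let $y\ge0$ with $\sum_jy_j\le\lambda$. Draw $v^1,\dots,v^s$ independently, each equal to $r^j$ with probability $y_j/\lambda$ and to 0 with the remaining probability. Then

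$$\mathrm E\Big\|Ry-\frac\lambda s\sum_lv^l\Big\|^2\le\frac{4m\lambda^2}s=\frac m{400}.$$

So $f+Ry$ is within $\sqrt m/20$ of a point of $N$, and it is not integral.

Since $f$ is uniform and independent of $R$, each of the $(k+1)^s$ listed points is uniform modulo $\mathbb Z^m$. It is within $\sqrt m/10$ of $\mathbb Z^m$ with probability at most $(\sqrt{2\pi e}/10)^m\le2^{-m}$. For small $c$ we have $(k+1)^s\le2^{m/2}$. Hence w.o.p. all the distances exceed $\sqrt m/10$ and all $\|r^j\|\le1.5\sqrt m$. In that case $m$ binary places suffice for the verification. By (7), the gain is at least $\lambda/4=t$. □

## References

[1] K. Andersen, Q. Louveaux, R. Weismantel, and L. A. Wolsey, *Inequalities from two rows of a simplex tableau*, IPCO XII, Lecture Notes in Computer Science, vol. 4513, Springer, 2007, pp. 1–15.

[2] E. Balas, *Intersection cuts – a new type of cutting planes for integer programming*, Operations Research **19** (1971), 19–39.

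[3] A. S. Bandeira, D. Kunisky, and A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, ITCS, 2020.

[4] A. Basu, P. Bonami, G. Cornuéjols, and F. Margot, *On the relative strength of split, triangle and quadrilateral cuts*, Mathematical Programming **126** (2011), 281–314.

[5] A. Basu, M. Conforti, M. Di Summa, and G. Zambelli, *Optimal cutting planes from the group relaxations*, arXiv:1710.07672.

[6] A. Basu, G. Cornuéjols, and M. Molinaro, *A probabilistic analysis of the strength of the split and triangle closures*, IPCO XV, 2011.

[7] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, *Classical hardness of learning with errors*, STOC, 2013.

[8] J. Bruna, O. Regev, M. J. Song, and Y. Tang, *Continuous LWE*, STOC, 2021.

[9] A. Caprara and A. N. Letchford, *On the separation of split cuts and related inequalities*, Mathematical Programming **94** (2003), 279–294.

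[10] A. Del Pia, *0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems*, arXiv:2610.10911, 2026.

[11] A. Del Pia, C. Wagner, and R. Weismantel, *A probabilistic comparison of the strength of split, triangle, and quadrilateral cuts*, arXiv:1009.5253.

[12] L. Devroye, L. Györfi, and G. Lugosi, *A probabilistic theory of pattern recognition*, Springer, 1996.

[13] E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Mathematics of the USSR-Sbornik **64** (1989), 85–96.

[14] S. Goldwasser, Y. T. Kalai, C. Peikert, and V. Vaikuntanathan, *Robustness of the learning with errors assumption*, Innovations in Computer Science, 2010.

[15] A. Gupte, N. Vafa, and V. Vaikuntanathan, *Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures*, FOCS, 2022.

[16] Q. He, S. Ahmed, and G. L. Nemhauser, *A probabilistic comparison of split and type 1 triangle cuts for two row mixed-integer programs*, Optimization Online, June 2010.

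[17] R. Kannan and L. Lovász, *Covering minima and lattice-point-free convex bodies*, Annals of Mathematics **128** (1988), 577–602.

[18] Q. Louveaux, L. Poirrier, and D. Salvagnin, *The strength of multi-row models*, Mathematical Programming Computation **7** (2015), 113–148.

[19] C. Peikert and B. Waters, *Lossy trapdoor functions and their applications*, STOC, 2008.

[20] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[21] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, Journal of the ACM **56** (2009), no. 6; arXiv:2401.03703.

[22] R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, second edition, Cambridge University Press, 2014.

[23] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, Journal of the American Statistical Association **62** (1967), 626–633.

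## Appendices

### A Proof of Lemma 2

*Proof.* If $g$ is standard normal, the fractional part of $\sigma g$ has density

$$\theta(u)=\frac1{\sigma\sqrt{2\pi}}\sum_{n\in\mathbb Z}e^{-(u+n)^2/(2\sigma^2)}=1+2\sum_{n\ge1}e^{-2\pi^2\sigma^2n^2}\cos(2\pi nu),$$

by Poisson summation. Thus $|\theta-1|\le\zeta$ everywhere, where $\zeta=3e^{-2\pi^2\sigma^2}$ is negligible.

(a) A coordinate of the lift has the conditional distribution of $g$ given that $\sigma g\equiv u_i\pmod 1$. If the $u_i$ were independent with density $\theta$, the lift would therefore be exactly Gaussian. Using uniform $u_i$ changes the distribution by at most $m\zeta$ in total variation.

(b) Let $r$ be the lift of $u$, and let $w$ be a unit vector. Completing the square gives, for every real $t$,

$$\mathrm E\,e^{t\langle w,r\rangle}=e^{t^2/2}\prod_{i=1}^m\frac{\theta(u_i-\sigma tw_i)}{\theta(u_i)}.$$

The product is $1+O(m\zeta)$, uniformly in $u$, $w$ and $t$. By the continuity theorem for moment generating functions, $\langle w,r\rangle$ converges in distribution to a standard normal variable along every sequence of choices of $u$ and $w$ with $m\to\infty$. Since $\Pr[g\ge1/2]>0.3$, condition (3) holds for all $u$ and $w$ once $m$ is large. □

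### B Proof of Lemma 6

*Proof.* Let $Q=\operatorname{conv}\{\pm r^j/w_j\}$, and let $\mathcal B$ be the event that all $\|r^j\|\le2\sqrt d$. We first bound $\operatorname{vol}(Q)$ on $\mathcal B$, following the method of Gluskin [13].

The polar of $Q$ is $Q^\circ=\{v:|\langle v,r^j\rangle|\le w_j\text{ for all }j\}$. With the rays fixed, let $Z$ be a standard Gaussian vector divided by $2\sqrt d\,L$. Šidák's inequality [23] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Bounding the density of $Z$ by its maximum, we obtain

$$\prod_j\gamma(Lw_j)\le\Pr[Z\in Q^\circ]\le\Big(\frac{2\sqrt d\,L}{\sqrt{2\pi}}\Big)^d\operatorname{vol}(Q^\circ).$$

By the Blaschke–Santaló inequality [22], $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)$ is at most the squared volume of the unit ball, which is at most $(2\pi e/d)^d$. Since $2e\sqrt{2\pi}<14$, on $\mathcal B$ we have

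$$\operatorname{vol}(Q)\le\Big(\frac{14L}{\sqrt d}\Big)^d\prod_j\frac1{\gamma(Lw_j)}. \tag{9}$$

By rotational invariance, $\Pr[\mathcal B\text{ and }v\in\lambda Q]$ is a function $F(\|v\|)$. It is nonincreasing, because $Q$ is convex and contains 0. The event in the lemma implies that $x-f\in\lambda Q$ for some $x\in\mathbb Z^d$. Its probability is therefore at most $\sum_xF(\|x-f\|)$.

We have $\|x-f\|\ge D$ and $D\le\sqrt d/2$. So every $v$ in the unit cube centered at $x-f$ satisfies

$$\|v\|\le\|x-f\|+\frac{\sqrt d}2\le\frac{\sqrt d}D\|x-f\|.$$

These cubes tile $\mathbb R^d$, and hence

$$\sum_xF(\|x-f\|)\le\int_{\mathbb R^d}F\Big(\frac{D\|v\|}{\sqrt d}\Big)dv=\Big(\frac{\sqrt d}D\Big)^d\mathrm E\big[\mathbf 1_{\mathcal B}\operatorname{vol}(\lambda Q)\big].$$

Substituting (9) completes the proof. □

### C Proof of Lemma 7

*Proof.* We first show that w.o.p.

$$\prod_{j\in J}|\langle v,r^j\rangle|\ge m^{-k}\quad\text{for all }v\in\mathbb Z^m\setminus\{0\}\text{ and all }J\text{ with }|J|\ge k/2. \tag{10}$$

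For fixed $v$ and $J$, apply Markov's inequality to the product raised to the power $-1/2$. Since $\mathrm E|g|^{-1/2}<2$, the failure probability is at most $m^{-k/2}2^k\|v\|^{-k/4}$. At most $(3N)^m$ integer vectors have largest absolute entry $N$, and $k/4\ge m+2$. Summing over $v$ and $J$ gives at most $2\cdot3^m4^km^{-k/2}$, which is negligible.

Assume (10) and that $R$ has rank $m$, which holds almost surely. Let $a$ be a valid cut and let $\epsilon>0$. The convex body

$$f+\tfrac12\operatorname{conv}\Big\{0,\frac{r^1}{a_1+\epsilon},\dots,\frac{r^k}{a_k+\epsilon}\Big\}$$

contains no integer point, since such a point would give a solution with $\sum_ja_jy_j\le1/2$. By the flatness theorem [17], there is a nonzero $v\in\mathbb Z^m$ such that $\langle v,\cdot\rangle$ varies by $O(m^2)$ over this body. Therefore $|\langle v,r^j\rangle|\le m^3(a_j+\epsilon)$ for all $j$. Applying (10) and letting $\epsilon\to0$, we obtain

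$$\prod_{j\in J}a_j\ge m^{-4k}\quad\text{whenever }|J|\ge k/2.$$

Suppose that more than $k/4$ coefficients exceed $m^{16}$. Choose $\lceil k/4\rceil$ of them, and let $J$ index the remaining coefficients. Then $|J|\ge k/2$, so

$$\prod_{j=1}^ka_j>m^{4k}\cdot m^{-4k}=1.$$

Thus $\mu(C)>1$, which proves the lemma. □
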